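# Bounded Base-Sequences for Generic Time-Invariant Continuous Linear Programs with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-separated continuous linear programs with both state constraints and mixed constraints. The kernels are time invariant, and kernels and data are exponential polynomials. We assume that the controls are bounded and that the matrix of leading coefficients lies outside a proper algebraic set. We prove that every feasible problem then has an optimal solution given by at most $C(1+T)$ bases. Here $T$ is the horizon, and $C$ is the same for all right hand sides and objectives in a given finite dimensional family. Consequently, for bounded horizons, finitely many subanalytic validity regions cover all feasible problems. An example shows that it is not enough for all minors of the leading matrix to be non-zero.

## 1. Introduction

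In 1953 Bellman [4] proposed the continuous linear program

$$\max\int_0^T c(t)'u(t)\,dt\quad\text{s.t.}\quad Hu(t)+\int_0^tG(s,t)u(s)\,ds\le a(t),\quad u(t)\ge0 .$$

Tyndall [15] studied its duality, and Perold [8] and Anstreicher [2] worked towards a simplex method; see also [1]. Such a method needs optimal solutions that consist of finitely many bases.

For separated problems (SCLP) this is well understood. Pullan [10] proved that bounded problems with analytic data have piecewise analytic solutions. For linear data, Weiss [17] described the solution by a base-sequence, and showed that the objective of an associated Rates-LP decreases along it. No basis can then recur, so there are finitely many validity regions, and a parametric algorithm terminates. Shindin and Weiss [13,14] extended this to solutions in the space of measures. Bellman's general problem is listed as a challenge in [12].

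Without separation, finiteness can fail. The general position condition of Pontryagin et al. [9] gives finitely many switches when only the controls are constrained. Higher order costs and state constraints can cause infinitely many switches, as shown by Fuller [7] and Robbins [11]; see [16] for recent results.

We study the problem

$$
\begin{aligned}
\max\ &\int_0^Tc(t)'u(t)\,dt\\
\text{CLP}\qquad\text{s.t. }&\int_0^tG(t-s)u(s)\,ds\le a(t),\\
&Hu(t)+\int_0^tE(t-s)u(s)\,ds\le b(t),\qquad u(t)\ge0,\quad t\in[0,T].
\end{aligned}\tag{1}
$$

Here $G$ is $K\times J$, and $H,E$ are $I\times J$. The entries of $G,E$ are exponential polynomials, that is, solutions of linear differential equations with constant coefficients. The entries of $a,b,c$ range over the solution space $\mathcal F$ of one such equation. This form includes time-invariant linear control systems with linear cost, state constraints and mixed constraints. Constant $G$ and $E=0$ give SCLP. The *leading matrix* is

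$$M=\begin{bmatrix}G(0)\\H\end{bmatrix}.$$

For bounded controls and $M$ outside a proper algebraic set, we:

- Show that every feasible problem has an optimal base-sequence, with no Slater condition and no non-degeneracy condition on $a,b,c$.
- Bound its length by $C(1+T)$, uniformly over data in $\mathcal F$.
- Deduce that, for bounded horizons, a parametric line of problems is solved by a bounded number of base-sequences.

The proof gives no value for $C$, and we do not construct a pivot operation. Sparse leading matrices belong to the excluded set, and the terms $Fx(t)$ of [17] are not treated.

The starting point is the monotonicity in [17, Corollary 4]. On short intervals CLP resembles SCLP, but degeneracy can make the neglected terms decisive. We show that for generic $M$ they can be absorbed into the data of one separated problem, simultaneously for all bases. The genericity condition is of the kind used for discriminantal arrangements [3]. The decay estimate in the Appendix follows the pattern of the monotonicity formula of G. S. Weiss for the obstacle problem [18].

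Section 2 gives an example, and Section 3 states the results and derives the basic identities. For non-degenerate problems, Section 4 proves finiteness and Section 5 proves the uniform bound. Section 6 removes non-degeneracy. One proof is postponed to the Appendix.

## 2. A simple example

Let $Q=I+\mathbf 1\mathbf 1'$ be $3\times3$, and let $(\Omega U)_i=U_{i-1}-U_{i+1}$, with indexes modulo 3. Consider the constraints

$$x(t)=-t\mathbf 1+\int_0^t\big(Q+(t-s)\Omega\big)u(s)\,ds\ge0,\qquad u_1+3u_2+9u_3\le18,\qquad u\ge0 .$$

All minors of the leading matrix are non-zero.

**Proposition 1.** *For small $T$ there is a linear $c(t)$ for which the unique optimal solution has infinitely many breakpoints.*

*Proof.* Write $U=\int_0^tu$ and $P=\int_0^tp$. We construct non-negative solutions of

$$\dot x=-\mathbf 1+Qu+\Omega U,\qquad \dot q=-\mathbf 1+Qp+\Omega P,\qquad x\cdot p=u\cdot q=0 .$$

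In *phase* $(i,k)$, $i\ne k$, the only non-zero controls are $u_i,p_k$, and $x_k=q_i=0$. Then $u_i=1-(\Omega U)_k$, and $u_i,p_k,\dot x_i,\dot q_k$ are all $1+O(t)$. Let $j$ be the third index, and put $\varphi_i=3U_i-\mathbf 1'U$ and $\chi_k=3P_k-\mathbf 1'P$. Then

$$(\dot x_j,\dot q_j)=(-\varphi_i,\chi_k)\ \text{ if }k=i+1,\qquad(\dot x_j,\dot q_j)=(\varphi_i,-\chi_k)\ \text{ if }k=i-1 .$$

Both $\varphi_i$ and $\chi_k$ increase at rate $2+O(t)$.

Start in phase $(2,3)$ with $x(0)=(\varepsilon,0,0)$ and $q(0)=0$. When $x_1$ hits zero, switch to $(2,1)$. At that moment $\varphi_2\ge0$, so $x_3$ rises from zero. When $q_3$ hits zero, switch to $(3,1)$. Now $\chi_1\ge0$, so $q_2$ rises from zero. Continue cyclically.

At a switching time $t$, the next variable to be emptied is of order $t$, and $\varphi,\chi=O(t)$. The next switch therefore occurs at a time between $\sqrt t/C$ and $C\sqrt t$, unless $T$ is reached first. Letting $\varepsilon\to0$ along a subsequence gives a solution with $x(0)=0$ and infinitely many phases.

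Put $c(t)=-q(t)-\int_t^T(Q+(s-t)\Omega)'p(s)\,ds$. Then $\dot c=\mathbf 1-\Omega P(T)$ is constant, and $(p,q)$ is a complementary dual solution (Section 3.2). So $u$ is optimal. By complementary slackness, every optimal solution uses only $u_i$ in phase $(i,k)$, with $u_i=1-(\Omega U)_k$. Gronwall's inequality gives uniqueness. ∎

In the three state constraints, the planes spanned by the columns of $u_i$ and $x_i$, $i=1,2,3$, share the line through $\mathbf 1$. Our genericity condition is designed to exclude such coincidences. The cycle of six bases resembles the cycling in non-Euclidean oriented matroid programs [5, Chapter 10].

## 3. Theory

### 3.1. Base-sequences and validity regions

Put $m=K+I$, $n=m+J$, $A=[M\ \ I]$ and $A^*=[I\ \ {-M'}]$. Let $\mathcal Y(M)$ be the matrix formed by the rows of the adjugates of all $m\times m$ submatrices of $A$. Define $\mathcal Y^*(M)$ likewise from the $J\times J$ submatrices of $A^*$.

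**Definition 1.** $M$ is *generic* if every minor of $M$, $\mathcal Y(M)$ and $\mathcal Y^*(M)$ that is not the zero polynomial in the entries of $M$ is non-zero at $M$.

**Assumption 1 (Genericity).** Some matrix obtained by adding one row and one column to $M$ is generic.

This holds outside a proper algebraic set that depends only on the dimensions. When it holds, the new row and column can be chosen in any given open set.

**Assumption 2 (Boundedness).** If $u\ge0$ and $Hu\le0$, then $u=0$.

By Gronwall's inequality, the feasible controls of each problem are then uniformly bounded.

Add slacks to (1). The $n$ variables consist of *states* $x_e$, $e\in\mathcal X$, which are the slacks of the first $K$ constraints, and *controls* $u_e$, $e\in\mathcal U$, which are all the others. A *basis* $B$ is any set of $m$ indexes, and $B^*$ is its complement. A solution *follows the base-sequence* $B_1,\dots,B_N$ if, for some $0=t_0<\dots<t_N=T$, the variables in $B_i^*$ vanish on $(t_{i-1},t_i)$. The *validity region* of a base-sequence is the set of $(T,a,b,c)$ for which some optimal solution follows it.

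**Theorem 1 (Structure Theorem).** *Under Assumptions 1 and 2 there is a constant $C=C(G,H,E,\mathcal F)$ such that every feasible problem (1) with data in $\mathcal F$ has an optimal solution that follows a base-sequence of length at most $C(1+T)$. On each interval this solution is an exponential polynomial.*

**Theorem 2.** *Under Assumptions 1 and 2, fix $T_0$ and consider the feasible problems with $T\le T_0$ and data in $\mathcal F$.*

*(i) They are covered by finitely many validity regions. These regions, and the optimal value function, are globally subanalytic.*

*(ii) There is $N'$ such that every line segment of such problems splits into at most $N'$ intervals or points, each contained in one validity region.*

The proofs are completed in Section 6.

### 3.2. Duality

We let primal and dual time run in the same direction. A dual solution consists of finite measures $p_e\ge0$, $e\in\mathcal X$, and bounded functions $q_e\ge0$, $e\in\mathcal U$. With $q=(q^1,q^2)\in\mathbb R^J\times\mathbb R^I$, the constraint is

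$$q^1(t)=\int_{[t,T]}G(s-t)'p(ds)+H'q^2(t)+\int_t^TE(s-t)'q^2(s)\,ds-c(t).\tag{2}$$

The dual objective is $\int a'dp+\int b'q^2dt$. By Fubini's theorem it exceeds the primal objective by $\int x\cdot dp+\int u\cdot q\,dt$. A feasible pair is *complementary* if this gap is zero, and then it is optimal.

Write $(z_e,w_e)$ for $(u_e,q_e)$ or $(x_e,p_e)$. A pair is *basic* on an open interval if, for some $B$, $z_{B^*}=0$ and $w_B=0$ there. A *breakpoint* is a time with no such neighborhood.

Move the origin to any time in $[0,T]$. Put $U_e=\int_0^tu_e$, $P_e=p_e(0,t]$, and

$$(R_e,S_e)=(U_e,-q_e)\quad(e\in\mathcal U),\qquad(R_e,S_e)=(x_e,P_e)\quad(e\in\mathcal X).$$

Then $R$ is Lipschitz and $S$ is bounded. We identify causal convolution operators with their Laplace transforms, and let

$$\mathbf M(\lambda)=\begin{bmatrix}\lambda\hat G(\lambda)\\H+\hat E(\lambda)\end{bmatrix},\qquad \mathbf A=[\mathbf M(\lambda)\ \ I],\qquad\mathbf A^*=[I\ \ {-\mathbf M(-\lambda)'}].$$

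These are proper rational matrices, and $\mathbf M(\infty)=M$. Integration by parts in (1) and (2) shows that $\mathbf AR$ and $\mathbf A^*S$ are exponential polynomials.

Until Section 6, and in the Appendix, we assume that $M$ itself is generic. Then each $\mathbf A_B$ has a proper inverse, and we obtain the *tableau equations*

$$R_B+M^BR_{B^*}+k*R_{B^*}=\alpha^B,\qquad S_{B^*}-(M^B)'S_B+\check k'*S_B=\gamma^B .\tag{3}$$

Here $M^B=A_B^{-1}A_{B^*}$, the kernel $k$ depends on $B$, and $\check k(t)=k(-t)$. We extend $\alpha^B,\gamma^B$ by zero to $\mathbb R^n$, and write $L=\ker A$.

All entries of $\alpha^B,\gamma^B$ lie in the solution space $\mathcal F_1$ of a fixed constant coefficient equation, of order $D$ say, which depends only on $G,H,E,\mathcal F$. We enlarge it to cover constant shifts of $R,S$, and pairwise products of these functions and their derivatives.

Equations (3) also hold for $t<0$, with oriented integrals. Reversing time gives a system of the same form, with $\mathbf M(-\lambda)$ in place of $\mathbf M(\lambda)$ and the signs of the first $K$ rows changed. This preserves genericity.

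A pair is *non-degenerate* if no $\alpha^B_e$ $(e\in B)$ and no $\gamma^B_f$ $(f\in B^*)$ vanishes identically, for any basis, origin and direction of time.

**Theorem 3.** *If $M$ is generic, every non-degenerate complementary pair has at most $C(1+T)$ breakpoints, where $C=C(G,H,E,\mathcal F)$.*

### 3.3. Two identities

Put $\rho_e(t)=\int_0^t|R_e|$ and $\sigma_e(t)=\int_0^t|S_e|$. Given a vector $q^0\ge0$, the *shifted* variables are obtained by using $x_e-x_e(0)$ in $R$ and $q^0_e-q_e$ in $S$. For these, $R_e(s)S_e(t)=X_e(s,t)-Y_e(s,t)$, where

$$(X_e,Y_e)=\begin{cases}\big(U_e(s)q_e^0,\ U_e(s)q_e(t)\big),&e\in\mathcal U,\\ \big(x_e(s)P_e(t),\ x_e(0)P_e(t)\big),&e\in\mathcal X.\end{cases}$$

Both functions are non-negative. Moreover $X_e$ is non-decreasing in $t$, and $Y_e$ is non-decreasing in $s$. Let $X=\sum X_e$ and $Y=\sum Y_e$.

**Lemma 1.** *In shifted variables, fix $B$ and put $\Phi(t)=\int_0^t(R\cdot\dot\gamma-\dot\alpha\cdot S)$. For almost all $t\le1$,*

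$$
\begin{aligned}
X(t,t)&=R\cdot\gamma-\Phi+O\Big(\sum\nolimits_{e\in B,f\in B^*}(|R_f|+\rho_f)\,\sigma_e\Big),\\
Y(t,t)&=-\alpha\cdot S-\Phi+O\Big(\sum\nolimits_{e\in B,f\in B^*}\rho_f\,(|S_e|+\sigma_e)\Big).
\end{aligned}\tag{4}
$$

*Proof.* Let $\hat\alpha=\alpha-k*R_{B^*}$ and $\hat\gamma=\gamma-\check k'*S_B$. These are Lipschitz, $R-\hat\alpha\in L$, and $S-\hat\gamma\in L^\perp$. Hence

$$R(s)\cdot S(t)=\hat\alpha(s)\cdot S(t)+R(s)\cdot\hat\gamma(t).$$

Differentiate in $s$, set $s=t$, and integrate. Complementarity gives $\int_0^t\dot R\cdot S=X(t,t)$, so

$$X(t,t)=R\cdot\hat\gamma-\int_0^t(R\cdot\dot{\hat\gamma}-\dot{\hat\alpha}\cdot S).$$

The two terms $S_B'k(0)R_{B^*}$ in the integrand cancel. The remaining terms that involve $k$ obey the stated bound. Subtracting $R(t)\cdot S(t)$ gives the second formula. ∎

The next lemma is the only place where we use more than the non-vanishing of the minors of $M$.

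**Lemma 2.** *List all the functions $\alpha_e^B$ as $\alpha_1,\alpha_2,\dots$. Suppose that $\int_0^t|\alpha_i|\le C_0\int_0^t|\alpha_j|$ for $i<j$ and all $t$ in a set $\mathcal T\subset(0,1]$. Then there is $\tilde a\in\mathcal F_1^m$ such that the functions $\tilde\alpha^B=A_B^{-1}\tilde a$ satisfy, for all $B$ and $e$,*

$$|\tilde\alpha^B_e(t)-\alpha^B_e(t)|\le C\int_0^t|\alpha^B_e|,\qquad t\in\mathcal T.$$

*Here $C$ depends only on $C_0$ and $\mathbf M$. Functions $\tilde\gamma^B$ are obtained in the same way from $A^*$.*

*Proof.* We have $\alpha_i=\mathbf y_i\mathbf AR$, where $\mathbf y_i$ is a row of some $\mathbf A_B^{-1}$. Let $y_i=\mathbf y_i(\infty)$. Go through the list, selecting each $y_i$ that is independent of its predecessors. Define $\tilde a$ by $y_i\tilde a=\alpha_i$ for the selected $i$.

Any other $y_j$ equals $\sum\mu_iy_i$, summed over selected $i<j$. The minors whose vanishing expresses this dependence vanish at $M$. By genericity they vanish identically, and hence at $\mathbf M(\lambda)$. Cramer's rule gives $\mathbf y_j=\sum\boldsymbol\mu_i\mathbf y_i$, with $\boldsymbol\mu_i$ proper and $\boldsymbol\mu_i(\infty)=\mu_i$. Thus $\alpha_j-y_j\tilde a=\sum(\boldsymbol\mu_i-\mu_i)\alpha_i$, a sum of convolutions with bounded kernels. ∎

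Differences of the $\tilde\alpha^B$ lie in $L$, and differences of the $\tilde\gamma^B$ lie in $L^\perp$.

## 4. Finiteness of the base-sequence

**Proposition 2.** *For every complementary pair and every origin, $\sum_e\rho_e(t)\sigma_e(t)$ is flat, that is, $O(t^\mu)$ for all $\mu$.*

The proof is in the Appendix.

**Proposition 3.** *A non-degenerate complementary pair has finitely many breakpoints.*

*Proof.* By compactness and time reversal, it suffices to show that the pair is basic just to the right of any origin.

By (3) and non-degeneracy there is $l$ such that, for small $t$, at least $m$ indexes have $\rho_e(t)>t^l$, and at least $J$ have $\sigma_e(t)>t^l$. By Proposition 2 the two sets are disjoint. So they are a basis $B$ and its complement, and by continuity $B$ is independent of $t$. It follows that $\rho_{B^*}$ and $\sigma_B$ are flat. So is $W(t)$, the total mass of $w_B$ on $(0,t]$.

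By (3), $R-\alpha$ and $S-\gamma$ are flat in the mean. Let $z^\circ_e$ be $\dot\alpha_e$ for a basic control and $\alpha_e$ for a basic state. Let $w_f^\circ$ be $-\gamma_f$ for a non-basic control and $\dot\gamma_f$ for a non-basic state. After increasing $l$, all these functions exceed $t^l$ near zero.

Apply Lemma 1 with $q^0=0$, and integrate by parts. Up to the error term in (4),

$$\Pi(t):=\sum_{B^*}\int_0^tw^\circ_fz_f+\sum_B\int_0^tz_e^\circ w_e=\sum_{B^*\cap\mathcal X}x_f(\gamma_f-P_f)+\sum_{B\cap\mathcal X}(\alpha_e-x_e)P_e .$$

With $h(t)=\max_{s\le t}|R_{B^*}(s)|$, equations (3) now give

$$\Pi\le Ch\,\big(|q_{B\cap\mathcal U}|+W\big).\tag{5}$$

Since $R_{B^*}$ is Lipschitz and starts at zero, $\Pi\ge h^{l+2}/C$. Also, for any $\iota>0$, flatness gives $W(W(t)^{\iota/l})\le W(t)/2$ for small $t$. Hence $\Pi\ge W^{1+\iota}/2$.

Suppose $W(t)>0$ for all $t>0$. These bounds and (5) give $|q_{B\cap\mathcal U}|\ge W^\vartheta/C$ for some $\vartheta<1$. As $W$ is monotone and $\dot W\ge|q_{B\cap\mathcal U}|$, we get $W(t)^{1-\vartheta}\ge t/C$. This contradicts flatness. So $W=0$ near zero, and (5) then gives $z_{B^*}=0$. ∎

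## 5. Bounding the number of intervals

We now prove Theorem 3. It suffices to find $N$ and $\delta>0$ such that no interval of length $\delta$ contains $N$ breakpoints.

### 5.1. Limit problems

Suppose there are no such numbers, and fix a large $N$. There is a sequence of pairs with $N$ consecutive breakpoints in intervals whose lengths tend to zero. Taking an ultrapower, we get one pair with $N$ consecutive breakpoints in an infinitesimal interval. We work between the first and last of these.

Write $a\lesssim b$ if $a/b$ is finite, $a\ll b$ if it is infinitesimal, and $a\asymp b$ if $a\lesssim b\lesssim a$. A *bounded* number is one bounded independently of $N$. *Many* means a number that tends to infinity with $N$.

About any origin, each $f\in\mathcal F_1$ satisfies

$$f(t)=\sum_{i<D}f_it^i(1+o(1))\tag{6}$$

for infinitesimal $t$. After rescaling time and amplitude, its standard part is therefore a polynomial, and taking standard parts commutes with differentiation.

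A breakpoint at which the basis does not change is a zero of a basic state. Only a bounded number of these can be consecutive. So there are many changes of basis. Apply Ramsey's theorem to triples of their times $t_i<t_j<t_k$, and reverse time if necessary. We find many of them with one of the following properties:

- **One scale:** all mutual distances have the same magnitude.
- **Many scales:** $t_j-t_i\ll t_k-t_j$ whenever $i<j<k$.

A *window* is an interval whose distance from its ends to every breakpoint is at least of the magnitude of its length. On a window, the *size* $Z_e$ is the mass of $u_e$ or the mean of $x_e$. The size $W_e$ is the mean of $q_e$ or the mass of $p_e$.

The *deviation* $Z^\circ$ is the $(m+1)$-th largest $Z_e$, and $W^\circ$ is the $(J+1)$-th largest $W_e$. Both are positive if the basis changes in the window. Since $m+J=n$,

$$\max_eZ_eW_e\ge Z^\circ W^\circ.\tag{7}$$

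**Lemma 3 (Persistence).** *If $Z_e\gg Z^\circ$, then $z_e$, rescaled to unit size on a unit window, has a non-zero polynomial density as its standard part. The dual statement also holds.*

*Proof.* Use (3) with the basis of the $m$ largest sizes, and (6). ∎

We now construct a limit on a window. Suppose we have bounds $Z_e^*\gtrsim Z_e$, $W_e^*\gtrsim W_e$, and *thresholds* $Z,W>0$. We require that at most $m$ of the $Z^*_e$ are $\gg Z$, that at most $J$ of the $W_e^*$ are $\gg W$, and that

$$\mathcal E:=\max_eZ_e^*W_e^*\gtrsim ZW .$$

Assign a weight $d_e$ to each index as follows:

- $e$ is *upper* if $Z_e^*\gg Z$, and then $d_e=Z_e^*$.
- $e$ is *lower* if $W_e^*\gg\mathcal E/Z$, and then $d_e=\mathcal E/W_e^*$.
- Otherwise $e$ is *middle*, and $d_e=Z$.

Choose a basis that contains all upper indexes and no lower index. Rescale the window to unit length, divide $R_e$ by $d_e$ and $S_e$ by $\mathcal E/d_e$, and take standard parts.

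The limits $\bar z,\bar w$ are non-negative measures with piecewise polynomial densities and finitely many atoms. On each piece, one of $\bar z_e,\bar w_e$ is zero. The convolution terms in (3) and the errors in (4) disappear. Thus (4) holds exactly between points interior to pieces, and

$$\bar R\in\bar\alpha+\bar L,\qquad\bar S\in\bar\gamma+\bar L^\perp,\qquad\bar\alpha(s)\cdot\bar\gamma(t)=0.$$

Here $\bar\alpha,\bar\gamma$ are polynomials, and $\bar L$ is defined by keeping only the middle entries of $M^B$.

The limit is *regular* if $y\cdot\dot{\bar\alpha}$ is either identically zero or has no zero, for every $y\in\bar L^\perp$ of minimal support, and the same holds for $y\cdot\dot{\bar\gamma}$ with $y\in\bar L$. Up to constant factors, these functions are the limits of the entries of $\dot\alpha^B,\dot\gamma^B$ over the allowed bases $B$. The limit is *static* on an interval if, for each $e$, one of $\bar z_e,\bar w_e$ vanishes on that whole interval.

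In the next lemma we drop the bars. On each piece define the polynomial

$$V(s,t)=\dot R(s)\cdot\dot\gamma(t)=-\dot\alpha(s)\cdot\dot S(t).$$

For any two pieces,

$$\dot R^1(s)\cdot\dot S^2(t)=V^1(s,t)-V^2(s,t).\tag{8}$$

So $V$ depends only on the supports, and there are at most $2^n$ such polynomials. Up to sign and normalization, $V(t,t)$ is the Rates-LP objective of [17]. A *transition* is a point at which $V(t,t)$ jumps.

**Lemma 4.** *Suppose the limit is regular.*

*(i) At a transition, $V(t,t)$ increases. At other points the polynomial $V$ does not change.*

*(ii) The limit is static on every interval without a transition.*

*(iii) If there is a transition, then $\mathcal E\asymp ZW$, and both $\dot\alpha$ and $\dot\gamma$ have a non-zero middle entry.*

*Proof.* Consider a point between two pieces, and call it $0$. Superscripts $\pm$ denote one-sided values, and $\Delta$ denotes jumps. Let $\xi,\omega$ be the atoms of $x,q$ there. Then $\xi,\Delta R\in L$ and $\omega,\Delta S\in L^\perp$. Applying (4) to intervals that shrink to $0$ gives

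$$x^\pm\cdot\Delta P+q^\mp\cdot\Delta U=-\xi\cdot\dot\gamma(0)-\omega\cdot\dot\alpha(0)=-\xi\cdot p^+-\omega\cdot u^- .$$

So all these products vanish. Next, the two quantities

$$\Delta R\cdot\dot S^+=-x^-\cdot p^+-\Delta U\cdot\dot q^+,\qquad\Delta R\cdot\dot S^-=x^+\cdot p^--\Delta U\cdot\dot q^-$$

both equal $\Delta R\cdot\dot\gamma(0)$. Every term of the first is non-positive, and every term of the second is non-negative. Hence all terms vanish. The same argument applies to $\Delta S\cdot\dot R^\pm$.

In particular $x^-\cdot p^+=u^-\cdot q^+=0$, which implies $\dot R_e^-\dot S_e^+\le0$ for every $e$. By (8), $V(t,t)$ cannot jump down.

By regularity there are $r(s)\in\dot\alpha(s)+L$ and $r^*(t)\in\dot\gamma(t)+L^\perp$ whose supports lie within those of $\dot R^-(0)$ and $\dot S^+(0)$ respectively. Indeed, the linear conditions for such a support are generated by vectors of minimal support, and they hold at $0$.

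Pairing with $r^*$ shows that $\xi$ and $\Delta R$ are orthogonal to $\dot\gamma(t)$ for all $t$. Likewise $\omega$ and $\Delta S$ are orthogonal to $\dot\alpha(s)$ for all $s$. If $0$ is not a transition, $r$ and $r^*$ have disjoint supports, so

$$V^-=r\cdot\dot\gamma=-\dot\alpha\cdot r^*=V^+ .$$

This proves (i).

On an interval without transitions, shift $R,S$ to vanish at any point interior to a piece, taken as origin. Then

$$R(s)\cdot\dot\gamma(t)=\int_0^sV(s',t)\,ds',\qquad\dot\alpha(s)\cdot S(t)=-\int_0^tV(s,t')\,dt'.$$

Substitution in (4) gives $X(t,t)=Y(t,t)=0$. As the origin and $t$ vary, this says that the densities of $x,q$ are complementary to $p,u$ at all other times. For the atoms, $\xi\cdot p=\xi\cdot\dot\gamma=0$ and $\omega\cdot u=0$. This proves (ii).

At a transition, some $\dot R_e^-\dot S_e^+$ is non-zero. Then neither $\bar z_e$ nor $\bar w_e$ is a polynomial. By Lemma 3, $d_e\lesssim Z$ and $\mathcal E/d_e\lesssim W$. So $\mathcal E\asymp ZW$, and every such $e$ is middle. If the middle part of $\dot\alpha$ vanished, the middle part of $\dot R^-$ would lie in $L$. Its product with $\dot S^+$ would then equal its product with $\dot S^-$, which is zero. The same holds for $\dot\gamma$. ∎

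To verify regularity, we identify the limit slopes with the slopes of a fixed list of *model functions*. We use two lists, described here for the primal.

**(M1)** Put the origin in a piece with basis $B_0$. Suppose the variables outside $B_0$ have size $\lesssim Z$ on the window, and everywhere between the window and this piece. By (3), $R\in\alpha^{B_0}+L+o(Z)$ on the window. The model functions are the entries of $A_B^{-1}A\alpha^{B_0}$, over all $B$.

**(M2)** Suppose each variable $e$ has size $\lesssim\max(Z_e,Z)$ everywhere between a fixed origin and the window. The model functions are the $\alpha_e^B$ for that origin.

In either case, if the window has length $h$, each limit slope is the standard part of $h\dot f/d_e$ for a model function $f$. By Lemma 4(iii), a transition requires that some $h\dot f$ has size $Z$, and that some dual model slope has size $W$.

### 5.2. Breakpoints on one scale

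Cut the interval into many adjacent windows of comparable length, called *blocks*, each containing a change of basis. By Lemma 3, the deviation of a union of adjacent blocks has the magnitude of their largest deviation.

By Ramsey's theorem we may merge and discard blocks so that the primal deviations are monotone in magnitude, and so are the dual ones. For each side use (M1), with the origin at the end where the deviations are smallest. Lemma 3 verifies its hypothesis.

The normalized standard parts of the model slopes have a bounded number of zeros. Keep a run of many blocks free of these zeros. All limits are now regular.

On any union of adjacent blocks take $Z^*_e=Z_e$, $W_e^*=W_e$, $Z=Z^\circ$ and $W=W^\circ$. This is allowed by (7). The index attaining $\mathcal E$ shows that the limit is not static. So there is a transition. Hence $\mathcal E\asymp Z^\circ W^\circ$, and each deviation has one of a bounded number of magnitudes.

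By monotonicity, both deviations have constant magnitude on a run of many blocks. By (7), the limit on their union is non-static on each block, so it has many transitions. But the differences of the polynomials $V(t,t)$ have a bounded number of zeros, unless they vanish identically. Between these zeros, Lemma 4(i) allows at most $2^n$ transitions. This is a contradiction.

### 5.3. Breakpoints on many scales

Put the origin at the first selected time. A *scale* is a magnitude $\tau>0$. It is *special* if some breakpoint has that magnitude. There are finitely many special scales, and each *gap* between successive ones lies in a single piece.

Define $Z_e(\tau),W_e(\tau),Z^\circ(\tau),W^\circ(\tau)$ on the window $[\tau/\Lambda,\Lambda\tau]$, with $\Lambda$ large and standard. Their magnitudes do not depend on $\Lambda$, and limits at scale $\tau$ are defined on $(0,\infty)$.

On a gap the deviations vanish. By (6), each size there is a maximum of monomials in $\tau$, with exponents in $\{0,\dots,D-1\}$. Together with Lemma 3 this gives:

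**(P)** If $Z_e(\tau)\gg Z$, and $Z^\circ\lesssim Z$ at all scales from $\tau$ to $\tau'$, then $Z_e\gtrsim Z_e(\tau)$ at $\tau'$ and on the gap that follows it. The dual statement also holds.

Cut at non-special scales into many blocks, each containing a change of basis. By Ramsey's theorem we can arrange that, for each of $Z_e,W_e,Z^\circ,W^\circ$, the block maxima are either strictly increasing or non-increasing in magnitude. Move the origin to the first remaining cut point. This does not affect larger scales.

If the primal deviations are non-increasing, use (M1) with the piece at the last cut point. By (P), this is valid whenever $Z$ bounds the deviations at the present and later scales. If they are increasing, use (M2). This is valid whenever $Z$ bounds the deviations at the present and earlier scales. Treat the dual side in the same way.

A function in $\mathcal F_1$ changes its dominant monomial a bounded number of times, and two monomials with different exponents cross only once. We may therefore keep a run of many blocks on which the following holds for any bounded list of functions. Each is dominated by a single monomial, and each comparison $\ll,\asymp,\gg$ between them holds throughout. We call this *trimming*. Apply it to the model functions $f$, to the functions $t\dot f$, and to their products. All limits are now regular.

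We must also relate events on different scales. Fix a starting scale, and thresholds that bound the deviations since then. A *primal memory* at $\tau$ is a set of indexes. We require either that it is empty, or that every index outside it had size $\ll Z$ at all earlier special scales since the start.

For a remembered index, let $Z^*_e(\tau)$ be its largest size since the start. For the others, let $Z_e^*(\tau)=Z_e(\tau)$. Define a dual memory likewise, and put $\mathcal E(\tau)=\max_eZ_e^*W_e^*$.

**Lemma 5.** *Let $\tau$ be special, with $\mathcal E(\tau)\gtrsim ZW$, and suppose its limit has no transition.*

*(i) $\mathcal E(\tau-)\asymp\mathcal E(\tau)$.*

*(ii) Suppose also that the memories are unchanged across $\tau$, and contain all $e$ with $Z_e(\tau)\gtrsim Z$, respectively $W_e(\tau)\gtrsim W$. Then $\mathcal E(\tau+)\asymp\mathcal E(\tau)$, and the exponent of $\mathcal E$ does not decrease at $\tau$.*

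*Proof.* The limit is static. Let $\mathcal P$ be the set of remembered $e$ with $Z_e\asymp d_e$ at some earlier special scale. Define $\mathcal N$ likewise for the dual. Normalize $\bar P(0+)=\bar U(0+)=0$.

*Claim.* Suppose that for all $e\in\mathcal P$, $\bar S_e$ is $O(t^j)$ at $0$ and $o(t^j)$ at $\infty$. Or suppose that all these $\bar S_e$ vanish near $0$. Then $\bar w_{\mathcal P}=0$.

Measure $U$ from a point just before the first special scale in the memory. Consider the value of $R$ at that point, its means on the earlier special scales, and its value at a point of the last gap. Divide by the weights, set unremembered coordinates to zero, and take standard parts. This gives non-negative vectors $v=(U_v,x_v)$, whose supports have union $\mathcal P$.

By (3), their differences lie in $\bar L$. Indeed, the discarded coordinates are $o(Z)$, and by (6) each $\alpha_e$ varies by $o(d_e)$ over times $\ll\tau$. Hence $(v-v')\cdot\bar S(t)$ is a polynomial, and the hypothesis forces it to be zero.

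Thus $x_v\cdot\bar P-U_v\cdot\bar q$ does not depend on $v$. For the first vector it is non-negative, since $U_v=0$. For the last it is non-positive, since $x_v$ is supported where $\bar x(0+)>0$ and the limit is static. So it is zero, and $U_v\cdot\bar q=0$ for the last vector. Since $U$ is monotone, $U_v\cdot\bar q=x_v\cdot\bar P=0$ for every $v$. This proves the claim. The dual claim is symmetric.

As the limit is static, $\mathcal E(\tau)$ can be attained in only three ways: by $e\in\mathcal P\cap\mathcal N$, by $e\in\mathcal P$ with $\bar w_e\ne0$, or by $e\in\mathcal N$ with $\bar z_e\ne0$. By the claim, such a term is already present on the first piece. This is (i).

For (ii), let $j$ be the exponent of $\mathcal E$ just below $\tau$. If $j>0$, the claim gives a term of exponent at least $j$ on the last piece. If $j=0$, it suffices that both factors of a maximal term are remembered. If, for instance, $e\in\mathcal P$ and $\bar w_e\ne0$, then $\bar z_e=0$. By (P), $Z_e^*\lesssim Z$, so $W_e(\tau)\gtrsim W$, as required. ∎

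**Case 1: one sequence of deviations is non-increasing.** By symmetry, let it be the primal one. Choose a block, and a scale $\tau_0$ at which its dual deviation is attained. Let $Z$ be the largest primal deviation at scales from $\tau_0$ on. It is attained at some $\tau_1\gtrsim\tau_0$ in this block or the next. If the dual deviations are increasing, replace $\tau_0$ by a scale in $[\tau_0,\tau_1]$ with the largest dual deviation. Put $W=W^\circ(\tau_0)$. The thresholds $Z,W$ are valid on all of $[\tau_0,\tau_1]$.

Each non-zero primal model slope $\tau|\dot f(\tau)|$ strictly increases with the scale, while $Z$ does not increase with the chosen block. So we can choose the block so that no such slope is $\asymp Z$ anywhere on $[\tau_0,\tau_1]$. Then no limit in this range has a transition.

Start at $\tau_0$, with empty primal memory. Let the dual memory consist of the indexes that have had size $\gtrsim W$ at an earlier special scale. We show by induction that $\mathcal E\ll ZW$ at all special scales up to $\tau_1$.

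At $\tau_0$ this follows from Lemma 4(ii). On the following gap, the only non-zero products belong to remembered indexes that are basic there. For these, (P) gives $W^*_e\asymp W$, so $Z_e\ll Z$ at the start of the gap. By (M1), $R_e$ equals a model function plus a constant, up to $o(Z)$, on this piece. No model slope crosses $Z$, so $Z_e\ll Z$ up to the end of the gap. Lemma 5(i) gives the assertion at the next special scale, and the step repeats.

At $\tau_1$, however, $m+1$ indexes have $Z_e\gtrsim Z$, and $J+1$ have $W_e^*\gtrsim W$. Hence $\mathcal E\gtrsim ZW$, a contradiction.

**Case 2: both sequences of deviations are increasing.** Let $Z(\tau),W(\tau)$ be the largest deviations up to $\tau$. If the block maxima of $Z_e$ are non-increasing, its largest past size is a constant. Discarding blocks, we may assume that this constant is $\ll Z(\tau)$ throughout, or $\gg Z(\tau)$ throughout. Remember, from the origin, all indexes except those of the first kind. Do the same for the dual. As in (7), $\mathcal E\gtrsim ZW$ at every scale.

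By Lemma 5, $\log\mathcal E$ is a convex function of $\log\tau$ between scales with transitions.

We claim that a run without transitions contains only a bounded number of blocks. Otherwise $\mathcal E\asymp A_0\tau^j$ on many consecutive blocks. In each of them choose a non-special scale and a maximal term $Z_e^*W_e^*$ of exponent $j$. Say $w_e=0$ on that gap. By (P), $W_e^*\lesssim W$. Since $e$ is remembered, $W_e^*$ strictly increases over every block. Also $Z_e^*\gtrsim Z$.

If $j=0$, then $Z_e^*$ is non-decreasing. If $j>0$, we can choose the scale so that $Z_e^*\gg Z$. By (3), $Z_e^*$ is then the size of some $f$ or $t\dot f$ from (M2). So $Z_e^*/\tau^j$ has a bounded number of possible magnitudes. Now take two choices of the same side, index and (if $j>0$) magnitude, separated by a block. They give different values of $A_0$, which proves the claim.

So many scales have transitions. At each of these, Lemma 4(iii) shows that $\mathcal E$ has the magnitude of a *level* $\tau^2|\dot f(\tau)\dot g(\tau)|$, with $f,g$ primal and dual model functions. There is a bounded number of levels, and they are totally ordered. By induction on their number, there is a run in which the highest level occurring at a transition, $\ell(\tau)$, occurs many times. Convexity gives

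$$\mathcal E(\tau)\lesssim\ell(\tau)\tag{9}$$

between its first and last occurrences.

By trimming, Lemma 2 applies throughout this run. Fix a basis $B_0$ and put $v_B=\dot{\tilde\gamma}^{B_0}\cdot\dot{\tilde\alpha}^B$. At a special scale, with adjacent gap bases $B^-,B^+$,

$$v_{B^-}-v_{B^+}=\sum_{e\in B^-\setminus B^+}\dot{\tilde\alpha}_e^{B^-}\,\dot{\tilde\gamma}_e^{B^+}.$$

By (P), the indexes in this sum have sizes $\lesssim Z,W$. So do the variables that enter the convolution terms of (3) on the two pieces. By (3) and Lemma 2, the two factors therefore differ from the actual rates on these pieces by $o(Z/\tau)$ and $o(W/\tau)$.

By trimming, the non-zero middle entries of $\dot{\bar\alpha}$ have one common exponent, and so do those of $\dot{\bar\gamma}$. Hence all changes of $V$ in this limit are positive multiples of one monomial. By (8), at this scale,

$$t^2(v_{B^+}-v_{B^-})\ \text{ is }\begin{cases}\text{positive and }\asymp\mathcal E,&\text{if there is a transition,}\\ o(\mathcal E),&\text{otherwise.}\end{cases}$$

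Trim once more, for $\ell$ and the functions $t^2(v_B-v_{B'})$, keeping many occurrences of $\ell$. By (9), each increment above is then either $o(\ell)$ throughout the run, or positive and $\asymp\ell$ throughout.

Two occurrences of $\ell$ have the same incoming basis. The increments from the first of them up to the second sum to zero identically. Yet at least one is of the second kind. This contradiction completes the proof of Theorem 3. ∎

## 6. The problem with no non-degeneracy assumption

**Proof of Theorem 1.** Add a control $u_0$ whose columns in $G$ and $H$ are constant and negative, and whose column in $E$ is zero. Add one mixed constraint

$$r'u+r_0u_0\le\Lambda e^{\beta t},\qquad r,r_0>0 .$$

By Assumption 1, the new leading matrix can be taken generic. Add $\theta e^{\beta t}$, with $\theta>0$, to the right hand sides. Give $u_0$ the reward $-\kappa$, and add $\theta^*e^{\beta t}$ to the vector of rewards.

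Choose $\beta$ large in terms of the kernels and $\mathcal F$ alone. In particular, let it exceed the moduli of all their exponents and of all poles of the basis inverses. The coefficient of $e^{\beta t}$ in each $\alpha^B_e$ or $\gamma_f^B$ is then a non-constant affine function of $\theta$ or $\theta^*$. Up to a non-zero factor it is independent of the origin and of the solution. So for almost all $\theta,\theta^*$, every pair is non-degenerate.

The new problem has bounded controls, so it has an optimal solution $u^*$ by weak-* compactness. Let $\bar u$ have $\bar u_0=\Lambda e^{\beta t}/2r_0$ and all other entries zero. For large $\beta$ and then large $\Lambda$, it satisfies the integral constraints with a uniform positive slack. Moreover, in the new problem,

$$b-E*u^*-H\bar u\ge\delta\mathbf 1,\qquad\delta>0,\tag{10}$$

because $|E*u^*|\le C\Lambda e^{\beta t}/\beta$.

By Slater's condition there are Lagrange multipliers. They are measures $p$ and non-negative functionals $q^1,q^2$ on $L^\infty$, which satisfy complementary slackness. Stationarity says that $H'q^2-q^1$ is a bounded function $g$. Apply this identity to $\phi\,(u^*-\bar u)$, with $0\le\phi\in L^\infty$. Complementary slackness and (10) give

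$$\delta\langle q^2,\phi\mathbf 1\rangle\le\int\phi\,g\cdot(u^*-\bar u)\le C\int\phi .$$

So $q^2$, and then $q^1$, are bounded functions. Theorem 3 applies, with a constant independent of $\Lambda,\kappa,\theta,\theta^*$ and the data.

Take $\Lambda$ so large that the added constraint is strict for all feasible solutions of the original problem. Let $\kappa\to\infty$ and $\theta,\theta^*\to0$. Along a subsequence, the base-sequence is constant and the breakpoints converge. On each interval of positive limiting length, the controls converge in $\mathcal F_1$, since they are uniformly bounded.

The original feasible solutions remain feasible throughout. Hence $\int u_0\to0$, and the limit is optimal for (1). Its added slack is positive, and so belongs to each surviving basis. Thus at most $m$ original variables are non-zero on each interval. ∎

**Proof of Theorem 2.** We use two facts from [6]. Globally subanalytic sets are closed under first order definitions. The fibers of such a set have a uniformly bounded number of connected components.

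By (3), a solution that follows a given base-sequence is specified by its breakpoints and by finitely many coefficients of exponential polynomials. Its feasibility and objective value are first order expressions in these numbers and the data. They involve analytic functions only on a bounded range.

By Theorem 1, optimality can be tested against solutions with at most $C(1+T_0)$ intervals. So optimality is also a first order condition. This proves (i). The intersection of a validity region with a segment is a fiber of a globally subanalytic set, parametrized by the ends of the segment. This gives (ii). ∎

## Appendix: Completion of Proofs

**Proof of Proposition 2.** Throughout, $\tau$ is a small power of $1/2$, and $\langle f\rangle_\tau$ is the mean of $f$ on $[\tau,2\tau]$ with respect to $dt/t$. Let $q^0$ be a limit point of $\langle q\rangle_\tau$, and use shifted variables. Then $\alpha^B(0)=\gamma^B(0)=0$ for all $B$. Put

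$$\Xi(\tau)=\tau^{-2}\iint_{[0,\tau]^2}(X+Y).$$

For both shifted and unshifted variables, $\rho_e\sigma_e\le\tau^2\Xi$. Also $\Xi=O(\tau)$, because $x_e(0)P_e=0$ near zero.

Let $\mu\ge1$ be the supremum of the exponents for which $\Xi=O(\tau^\mu)$, and suppose it is finite. Fix a small $\varepsilon>0$, so that $\Xi\le\tau^{\mu-\varepsilon}$ for small $\tau$. The constants $C,\eta,\beta,\zeta$ below do not depend on $\varepsilon$.

*Step 1: Grouping the variables.* Define $k_e$ by $\tau^{k_e}=\max(\rho_e(64\tau)/\tau,\ \tau^\mu)$. Then $1-o(1)\le k_e\le\mu$, and $\sigma_e(64\tau)\le C\tau^{1+\mu-k_e-\varepsilon}$. Let $B=B(\tau)$ consist of $m$ indexes with the smallest $k_e$. By (3), on $[0,64\tau]$,

$$|\alpha_e|\le C\tau^{k_e},\qquad|\gamma_f|\le C\tau^{\mu-k_f-\varepsilon}.$$

Choose $\eta>0$ so that distinct points of $\mathcal Z=\mathbb Z\cup(\mu-\mathbb Z)$ are more than $(n+1)\eta$ apart. Among the $k_e$ and the points of $\mathcal Z$, join any two at distance less than $\eta$. Let $\theta_e$ be the point of $\mathcal Z$ in the component of $k_e$. If there is none, or if it is $\mu$ and $\mu\notin\mathbb Z$, put $\theta_e=\mu/2$ instead.

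The $\theta_e$ lie in a fixed finite subset of $(0,\mu]$. If $\theta_e\ne\theta_f$ then $|k_e-k_f|\ge\eta$. Since orders of vanishing are positive integers,

$$\alpha_e=a_et^{\theta_e}+O(\tau^{k_e+\eta}),\qquad\gamma_f=c_ft^{\mu-\theta_f}+O(\tau^{\mu-k_f+\eta}).$$

The same estimates hold after applying $t\,d/dt$. The coefficients lie in a fixed finite set, and $c_f=0$ if $\theta_f=\mu$.

For each $\theta$, summing over the indexes with $\theta_e=\theta$, put

$$X_\theta=\sum X_e,\quad Y_\theta=\sum Y_e,\quad F_\theta=\sum c_fR_f,\quad G_\theta=\sum a_eS_e .$$

Substitute (3) into $\sum R_e(s)S_e(t)$. Tableau entries within the group cancel, and entries between groups gain a factor $\tau^\eta$. With Lemma 1 we obtain

$$
\begin{aligned}
(X_\theta-Y_\theta)(s,t)&\doteq F_\theta(s)t^{\mu-\theta}+s^\theta G_\theta(t),\\
X(t,t)&\doteq\textstyle\sum_\theta F_\theta t^{\mu-\theta}-\Phi,\qquad Y(t,t)\doteq-\sum_\theta t^\theta G_\theta-\Phi,\\
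t\dot\Phi&\doteq\textstyle\sum_\theta\big((\mu-\theta)F_\theta t^{\mu-\theta}-\theta t^\theta G_\theta\big).
\end{aligned}\tag{11}
$$

Here $\doteq$ allows an error of absolute mean $O(\tau^{\mu+\eta-\varepsilon})$ on $[0,64\tau]$ or its square. Each displayed term has absolute mean $O(\tau^{\mu-\varepsilon})$.

*Step 2: A potential independent of the basis.* Apply Lemma 2, ordering the functions by their orders of vanishing. At time $t$, take the basis of the $m$ largest $\rho_e(t)$. Change the basic coordinates of $R(t)$ to obtain $\tilde R(t)$ with $A\tilde R=\tilde a$. By (3) and Lemma 2, $|\tilde R_e-R_e|\le C\rho_e$.

Fix $B_0$, and put $\Psi=\tilde\gamma^{B_0}\cdot\tilde R-X(t,t)$ and $V_B=\tilde\gamma^{B_0}\cdot\tilde\alpha^B$. For $B=B(\tau)$,

$$\Psi=V_B+\tilde\gamma^B\cdot\tilde R-X(t,t)\doteq V_B+\Phi .$$

So $V_{B(\tau)}-V_{B(\tau/2)}$ has absolute mean $O(\tau^{\mu-\varepsilon})$. There are finitely many analytic germs $V_B$. Hence, for small $\tau$, all $V_{B(\tau)}$ have the same terms of degree less than $\mu$. Call their sum $V^*$, and put $\psi=(\Psi-V^*)/t^\mu$. Then

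$$t^\mu\psi\doteq\nu_Bt^\mu+\Phi,$$

where $\nu_B$ lies in a finite set. Write $\psi_\tau=\langle\psi\rangle_\tau$ and $\pi_\tau=\langle X(t,t)/t^\mu\rangle_\tau$. Note that $|\psi_\tau|\le C\tau^{-\varepsilon}$.

*Step 3: Monotonicity.* Let $\hat X_\theta,\hat Y_\theta$ be $X_\theta,Y_\theta$ divided by $s^\theta t^{\mu-\theta}$. Put $f_\theta=F_\theta/s^\theta$ and $g_\theta=G_\theta/t^{\mu-\theta}$. Up to the errors in (11),

$$t\frac d{dt}\frac\Phi{t^\mu}=\mu\frac{Y(t,t)}{t^\mu}+\sum_\theta(\mu-\theta)(f_\theta+g_\theta).$$

For $s<t$ we have $(X_\theta-Y_\theta)(s,t)\ge X_\theta(s,s)-Y_\theta(t,t)$. Average the first line of (11) over $s<t<(1+h)s$, with $h=\tau^{\eta/2}$. This shows that

$$f_\theta+g_\theta\ge(\hat X_\theta-\hat Y_\theta)(t,t)$$

when tested against $\chi(t/\tau)\,dt/t$, for any fixed Lipschitz $\chi\ge0$ supported in $[1,32]$. The error is $O(\tau^{\eta-\varepsilon}/h+h\tau^{-\varepsilon})=O(\tau^{\eta/4})$.

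Differences of the means $\psi_\tau$ correspond to such test functions. Hence

$$\psi_{2\tau}\ge\psi_\tau-C\tau^{\eta/4}.\tag{12}$$

Moreover, with $\Delta_\tau=\psi_{16\tau}-\psi_\tau+C\tau^{\eta/4}\ge\tau^{\eta/4}$,

$$\int_{2\tau}^{16\tau}\Big(\sum_\theta\hat Y_\theta+\sum_{\theta<\mu}\hat X_\theta\Big)(t,t)\,\frac{dt}t\le C\Delta_\tau.\tag{13}$$

*Step 4: Consequences of (13).* Summing (11) gives, up to its errors,

$$\sum_\theta(\hat X_\theta-\hat Y_\theta)(s,t)=\frac{X(s,s)}{s^\mu}-\frac{Y(t,t)}{t^\mu}+\psi(s)-\psi(t).\tag{14}$$

Let $I_i=[2^i\tau,2^{i+1}\tau]$ for $i=1,2,3$, and average (14) over $I_i\times I_j$. Use (12), (13) and the monotonicity of $X$ and $Y$.

For $i<j$ we have $\hat X_\mu(s,t)\ge\hat X_\mu(s,s)$. It follows that $\hat X_\theta$ has mean $O(\Delta_\tau)$ for $\theta<\mu$. For $i>j$ the reverse inequality holds, and it follows that every $\hat Y_\theta$ has mean $O(\Delta_\tau)$. By monotonicity, both conclusions extend to all $i,j\in\{1,2\}$.

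We deduce that, for a fixed finite set $\mathcal V$,

$$
\begin{gathered}
|(\psi+\pi)_{4\tau}-(\psi+\pi)_{2\tau}|\le C\Delta_\tau,\qquad\operatorname{dist}\big((\psi+\pi)_{2\tau},\mathcal V\big)\le C\Delta_\tau,\\
0\le\pi_{2\tau}\le C\Delta_\tau+C|\langle S\rangle_{4\tau}| .
\end{gathered}\tag{15}
$$

Indeed, up to the errors, $\psi+\pi$ is the mean of $\nu_B+\sum_{\theta<\mu}f_\theta$. The first line of (11) shows that the means of $f_\theta$ on $I_1$ and $I_2$ differ by $O(\Delta_\tau)$. This is the first bound. For the third, apply the same line with $\theta=\mu$ on $I_1\times I_2$, where $F_\mu=0$.

For the second bound, average $R_e/t^\theta$ and $S_e/t^{\mu-\theta}$ over $I_1$, within one group $\theta<\mu$. Correct the resulting vectors $r,r^*$ so that they exactly satisfy the group's constant tableau equations, with data $a,c$. This changes products by $O(\tau^{\eta-\varepsilon})$, so $|r_er_e^*|\le C\Delta_\tau$.

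Choose weights $d_e>0$ with $|r_e|\le d_e$ and $|r_e^*|\le C\Delta_\tau/d_e$. In a basis of largest weights, the reduced cost of each $f$ is $O(\Delta_\tau/d_f)$. So $c\cdot r$ is within $C\Delta_\tau$ of the value of that basis. Only finitely many such values occur, which proves (15).

*Step 5: Convergence with a rate.* By (12), $\psi_\tau$ has a limit in $[-\infty,\infty)$ as $\tau\to0$. By (15), $\psi_{2\tau}\ge-C-C\Delta_\tau$. If the limit were $-\infty$, this would give $|\psi_\tau|\ge(1+1/C)|\psi_{16\tau}|$. For small $\varepsilon$, that contradicts $|\psi_\tau|\le C\tau^{-\varepsilon}$.

So the limit $\nu$ is finite, and $\Delta_\tau\to0$. By (15), $(\psi+\pi)_\tau$ converges to a point of $\mathcal V$. By the choice of $q^0$, $\pi_\tau\to0$ along a subsequence. That point is therefore $\nu$, and $\psi_{2\tau}-\nu\le C\Delta_\tau$. With (12), this yields

$$-C\tau^{\eta/4}\le\psi_\tau-\nu\le\frac C{C+1}(\psi_{16\tau}-\nu)+C\tau^{\eta/4}.$$

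Iterating, we find $0<\beta\le\eta/4$ such that

$$|\psi_\tau-\nu|+\big\langle(X+Y)(t,t)/t^\mu\big\rangle_\tau=O(\tau^\beta).\tag{16}$$

*Step 6: Improving the exponent.* Let $\zeta=\beta/(2\mu+4)$, and let $\tau_1$ be a power of $1/2$ comparable to $\tau^{1+\zeta}$. We bound the integral of $X$ over $[0,\tau]^2$; the argument for $Y$ is symmetric. By monotonicity we may take $t\in[\tau,2\tau]$.

First average (14) with $s$ in a dyadic subinterval of $[\tau_1,\tau]$. The errors grow by a factor of at most $C\tau^{-(\mu+2)\zeta}$. Also $\hat Y_\theta(s,t)\le C\tau^{-\mu\zeta}\hat Y_\theta(t,t)$. By (16), the mean of $X$ there is $O(\tau^{\mu+\beta-\mu\zeta})=O(\tau^{\mu+\zeta})$.

For $s<\tau_1$, note that $\Theta(s,t)=F_\theta(s)t^{\mu-\theta}+s^\theta G_\theta(t)$ satisfies

$$\Theta(s,t)=\Big(\frac t{t'}\Big)^{\mu-\theta}\Theta(s,t')+\Big(\frac s{s'}\Big)^\theta\Big[\Theta(s',t)-\Big(\frac t{t'}\Big)^{\mu-\theta}\Theta(s',t')\Big].$$

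Average over $s',t'\in[\tau_1,2\tau_1]$. By (11) and the bound on $\Xi(2\tau_1)$, both $\Theta(s,t')$ and $\Theta(s',t')$ have absolute mean $O(\tau_1^{\mu-\varepsilon})$. By the previous paragraph and (16), both $\Theta(s',t)$ and $Y(s,t)$ have absolute mean $O(\tau^\mu)$. So the mean of $X$ for $s<\tau_1$ is $O(\tau^{\mu-2\varepsilon})$.

This range is a fraction $O(\tau^\zeta)$ of $[0,\tau]$. Altogether, $\Xi=O(\tau^{\mu+\zeta-2\varepsilon})$. For $\varepsilon<\zeta/2$ this contradicts the definition of $\mu$. ∎
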